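# A Short Proof of Classification-Calibration of Gamma-Phi Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gamma-Phi family of multiclass losses contains the cross entropy as well as nonconvex examples such as the sigmoid loss. Wang and Scott (2023) gave a general sufficient condition for such a loss to be classification-calibrated. We give a self-contained proof of their theorem in under a page, by applying the first derivative test to a single function of one real variable. Divergent minimizing sequences, tied scores and labels of probability zero are all handled at once. The proof also uses weaker hypotheses. In particular, $\gamma$ may be bounded, and its derivative need only be positive on an explicit compact interval.

## 1 Introduction

In classification with $k\ge 2$ classes, one usually learns a score function $f:\mathcal X\to\mathbb R^k$ and predicts a class of highest score. The scores are trained with a surrogate loss $\mathcal L$, but the predictions are judged by their probability of error, the 01-risk. *Classification-calibration* (CC) connects the two: it guarantees that driving the $\mathcal L$-risk to its infimum does the same for the 01-risk (Zhang, 2004; Tewari and Bartlett, 2007).

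Wang and Scott (2023, Theorem 3.3) proved CC for a broad class of Gamma-Phi losses, with no convexity assumption. The obstacle is that the conditional risk need not attain its infimum, so there may be no point at which to set a derivative to zero. They overcome this by sorting and repeatedly modifying a minimizing sequence until its leading coordinates exactly minimize a problem with possibly fewer classes. They then solve the first-order equations of that problem. The argument goes through nine intermediate results. This note shows that no minimizer has to be constructed.

### 1.1 Our contributions

1. **A short proof** (Section 4). We take a minimizing sequence that puts a wrong class on top and raise that class's score by a further $s$. The limiting risk $F(s)$ is differentiable and minimized at $0$, so $F'(0)=0$. Swapping two scores gives $F'(0)>0$. There is no sorting, no reduction to fewer classes and no computation of the gradient of the risk.
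2. **Weaker hypotheses** (Theorem 3.1). The proof does not use the assumptions that $\sup\gamma=\infty$, that $\inf\phi=0$, or that $\gamma'$ is continuous. It needs $\gamma'>0$ only on $[\phi(0),(k-1)\phi(0)]$.

### 1.2 Related works

**Sources of the ingredients.** Swapping two scores and using first-order optimality both go back to the analysis of pairwise comparison losses by Zhang (2004, §4.1). From Wang and Scott (2023) we take the idea of passing to extended-real limits of score differences (their Lemma 5.1). We also use their swap identity and their comparison of $\phi(-s)$ with $\phi(s)$ (their Lemmas 4.2 and 5.3). Everything we need is proved below. What we add is to shift the whole sequence before taking the limit, and then to differentiate in the shift.

**Convex losses.** Bartlett et al. (2006) characterize CC of convex binary margin losses by a negative derivative at zero. Wang and Scott (2024, Proposition 4.6 and Theorem 4.7) obtain CC of certain Gamma-Phi losses by a second route. That route requires strict convexity and two derivatives, so it does not recover their 2023 theorem.

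**Functions of the softmax.** When $\phi$ is exponential, a Gamma-Phi loss depends only on the softmax probability of the true label. Mao et al. (2023a,b) prove quantitative consistency bounds for such *comp-sum* losses. Our result is qualitative, but allows general $\phi$.

### 1.3 Notations

We write $[k]=\{1,\dots,k\}$, and $\Delta^k$ for the set of probability vectors in $\mathbb R^k$, zero entries allowed. The $y$-th standard basis vector is $\mathbf e_y$, and $\delta_{iy}$ is its $i$-th entry. For a function on $[0,\infty)$, the derivative at $0$ is one-sided.

## 2 Background

**Definition 2.1.** Given a non-decreasing $\gamma:[0,\infty)\to[0,\infty)$ and a non-increasing $\phi:\mathbb R\to[0,\infty)$, the *Gamma-Phi loss* of a score vector $\mathbf v\in\mathbb R^k$ on the label $i\in[k]$ is
$$
\mathcal L_i(\mathbf v):=\gamma\Big(\sum_{j\ne i}\phi(v_i-v_j)\Big).
$$

**Example 2.2.** The cross entropy has $\gamma(x)=\log(1+x)$ and $\phi(x)=e^{-x}$. The multiclass sigmoid loss has $\gamma(x)=x$ and $\phi(x)=1/(1+e^{x})$.

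**Definition 2.3.** For $\mathbf p\in\Delta^k$, the *conditional risk* and its infimum are
$$
C_{\mathbf p}(\mathbf v):=\sum_{i\in[k]}p_i\,\mathcal L_i(\mathbf v),
\qquad
C_{\mathbf p}^*:=\inf_{\mathbf v\in\mathbb R^k}C_{\mathbf p}(\mathbf v)\in[0,\infty).
$$
Following Zhang (2004), we call $\mathcal L$ *classification-calibrated* if
$$
\inf\{C_{\mathbf p}(\mathbf v): \mathbf v\in\mathbb R^k,\ v_y=\max_j v_j\}>C_{\mathbf p}^*
$$
whenever $\mathbf p\in\Delta^k$ and $p_y<\max_j p_j$.

## 3 Main results

**Theorem 3.1.** *Let $\mathcal L$ be a Gamma-Phi loss with $\gamma$ and $\phi$ differentiable. Suppose that $\phi'(0)<0$ and that $\gamma'>0$ on $[\phi(0),(k-1)\phi(0)]$. Then $\mathcal L$ is classification-calibrated.*

The theorem of Wang and Scott is the following special case.

**Corollary 3.2** (Wang and Scott, 2023, Theorem 3.3). *A Gamma-Phi loss is classification-calibrated if both of the following hold.*

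- (`Gamma-PD`) *$\gamma$ is continuously differentiable, $\gamma'>0$ on $[0,\infty)$, and $\sup\gamma=\infty$.*
- (`Phi-NDZ`) *$\phi$ is differentiable, $\phi'\le0$ on $\mathbb R$, $\phi'(0)<0$, and $\inf\phi=0$.*

**Remark 3.3.** The endpoint $\phi(0)$ cannot be removed from the interval in Theorem 3.1. Wang and Scott (2023, Theorem 3.6) exhibit a non-calibrated loss with $\phi(x)=e^{-x}$ and a differentiable $\gamma$ whose derivative is positive everywhere except at $\phi(0)=1$.

**Remark 3.4.** The multiclass savage loss has $\gamma(x)=(x/(1+x))^2$ and $\phi(x)=e^{-2x}$. Corollary 3.2 does not apply, and Wang and Scott (2023, Remark 3.5) left its calibration open. Theorem 3.1 does apply, because $\gamma'(x)=2x/(1+x)^3>0$ on $[1,k-1]$. Up to a rescaling of the scores, this loss belongs to the comp-sum family analyzed by Mao et al. (2023b), so we claim no priority for this example.

## 4 Proof of Theorem 3.1

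Suppose that $\mathcal L$ is not classification-calibrated. Then there are $\mathbf p\in\Delta^k$, labels $y,z$ with $p_y<p_z$, and vectors $\mathbf v^t\in\mathbb R^k$ such that
$$
v^t_y=\max_j v^t_j\ \text{ for all }t,
\qquad
C_{\mathbf p}(\mathbf v^t)\to C^*_{\mathbf p}.
$$
After passing to a subsequence, each difference $v^t_i-v^t_j$ has a limit $d_{ij}\in[-\infty,\infty]$.

Extend $\phi$ to $[-\infty,\infty]$ and $\gamma$ to $[0,\infty]$ by their monotone limits. The extensions are continuous maps into $[0,\infty]$, and addition is continuous on $[0,\infty]$. Hence, for every $s\in\mathbb R$, the following limit exists in $[0,\infty]$:
$$
F(s):=\lim_t C_{\mathbf p}(\mathbf v^t+s\mathbf e_y)
=\sum_{i:\,p_i>0}p_i\,\gamma\Big(\sum_{j\ne i}\phi\big(d_{ij}+s(\delta_{iy}-\delta_{jy})\big)\Big).
\tag{1}
$$
By the definition of $C^*_{\mathbf p}$, we have $F(s)\ge C^*_{\mathbf p}=F(0)$ for all $s$.

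**Step 1: $F'(0)=0$.** Each $\phi$-term in (1) is a differentiable function of $s$ if $d_{ij}$ is finite, and a constant in $[0,\infty]$ otherwise. So each inner sum is either finite and differentiable on $\mathbb R$, or identically $\infty$. In the first case, the $i$-th summand of (1) is differentiable by the chain rule. In the second case it is constant, and the constant is finite because $F(0)<\infty$. Thus $F$ is real-valued and differentiable. Since $F$ is minimized at $0$, we get $F'(0)=0$.

**Step 2: $F'(0)>0$.** Put
$$
r^t:=\sum_{j\notin\{y,z\}}\phi(v^t_y-v^t_j),
\qquad
r:=\lim_t r^t=\sum_{j\notin\{y,z\}}\phi(d_{yj}).
$$
Since every $d_{yj}\ge0$, we have $0\le r\le(k-2)\phi(0)$.

Fix $s>0$ and $t$, and let $\mathbf w:=\mathbf v^t+s\mathbf e_y$. Then $w_z\le v^t_y\le w_y$ and $w_y-w_z\ge s$. The monotonicity of $\phi$ and $\gamma$ therefore gives
$$
\mathcal L_z(\mathbf w)\ge\gamma\big(r^t+\phi(-s)\big),
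\qquad
\mathcal L_y(\mathbf w)\le\gamma\big(r^t+\phi(s)\big).
\tag{2}
$$
Let $\tilde{\mathbf w}$ be $\mathbf w$ with entries $y$ and $z$ swapped. The swap exchanges the values of $\mathcal L_y$ and $\mathcal L_z$ and leaves every other $\mathcal L_i$ unchanged, so
$$
C_{\mathbf p}(\mathbf w)-C^*_{\mathbf p}
\;\ge\; C_{\mathbf p}(\mathbf w)-C_{\mathbf p}(\tilde{\mathbf w})
\;=\;(p_z-p_y)\big(\mathcal L_z(\mathbf w)-\mathcal L_y(\mathbf w)\big).
\tag{3}
$$
Substituting (2) into (3) and letting $t\to\infty$ yields
$$
F(s)-F(0)\;\ge\;(p_z-p_y)\Big[\gamma\big(r+\phi(-s)\big)-\gamma\big(r+\phi(s)\big)\Big].
$$
Now divide by $s$ and let $s\downarrow0$. Since $\phi'(0)<0$ and $r+\phi(0)\in[\phi(0),(k-1)\phi(0)]$, we obtain
$$
F'(0)\;\ge\;-2\,(p_z-p_y)\,\gamma'\big(r+\phi(0)\big)\,\phi'(0)\;>\;0 .
$$
This contradicts Step 1. $\qquad\blacksquare$

## 5 Discussion

Each of the three difficulties in the earlier proof disappears for a simple reason. Divergent scores are harmless because a finite shift does not change an infinite difference, so the affected $\phi$-terms of (1) are constants. Labels of probability zero are dropped before the limit is taken, so the product $0\cdot\infty$ never arises. Ties need no separate treatment because the shift opens a gap of at least $s$ between $y$ and $z$, whatever the gap was before.

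The proof passes to a subsequence, so it does not give an explicit excess risk bound. However, (2) and (3) hold for every score vector maximized at $y$. A quantitative replacement for Step 1, under stronger smoothness assumptions, is therefore a natural approach to such a bound.
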